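# The Exact Price of Distrust: Private Cooperation Does Not Lower the Clustering Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Several providers each hold the ratings of their own users. None has enough data to cluster the items, although together they have plenty. Can they succeed through a differentially private protocol? We show that they cannot.

Every sparse blockmodel on $N$ items has an information-theoretic threshold of $\alpha^*N$ users. With a sufficiently large constant privacy parameter, a trusted curator succeeds once the *total* number of users exceeds this threshold. We prove that for servers who do not trust one another, the same threshold applies to the *largest share*. This holds for any total number of users linear in $N$, with full interaction and unlimited computation. Hence $k$ equal servers need exactly $k$ times as many users as one curator. In the two-community stochastic blockmodel, the threshold moves from $d\lambda^2=1$ to $d\lambda^2=k$.

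The proof uses two tools. The first bounds the log-likelihood of any interactive transcript by a linear query. The second is a sub-Gaussian bound for the blockmodel posterior in every bounded direction, valid up to the information-theoretic threshold.

## 1 Introduction

Banerjee, Hegde and Massoulié [4] asked whether a recommender system can be accurate when it is not trusted with its users' data. They studied item clustering under local differential privacy, where every user randomizes her own reply. For non-adaptive queries and a bounded number of ratings per user, they showed that the number of users needed is quadratic in the number of items.

Between the local model and a single trusted curator lies a common arrangement. Each user trusts one provider, the providers do not trust each other, and they wish to learn from their combined data. Here one would expect a mild price. There may be only two providers, each can compute freely on its own users, and they may talk for a long time. For tasks such as mean estimation, private cooperation does help.

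We determine the price for clustering, and it is the largest possible. Two obstacles stand in the way of such a result.

1. A server's message is an arbitrary function of linearly many records, so per-user contraction bounds do not apply.
2. Each server may be just below its own threshold, where a little outside information has a large effect, while the pooled data are far above it.

### 1.1 Our Results

Each of $N$ items has one of $L$ hidden types. Each user holds a *record*: $w$ items, and a label whose law depends on their types. This covers the ratings model of [4] for fixed $w$, graph and hypergraph blockmodels, and noisy planted constraint satisfaction. To *cluster* is to label the items better than chance. Let $\alpha^*N$ be the number of records needed to cluster without any privacy constraint.

A standard observation provides the benchmark.

**Informal Theorem 1 (Theorem 1).** *For all $\epsilon$ above a constant $\epsilon_0$, a server with more than $\alpha^*N$ records can cluster under $\epsilon$-differential privacy.*

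Our main result says that cooperation cannot improve on this.

**Informal Theorem 2 (Theorem 3).** *Let $O(N)$ records be divided among any number of servers, each holding at most $\alpha N$ with $\alpha<\alpha^*$. For every constant $\epsilon$, no interactive $(\epsilon,o(1))$-differentially private protocol enables any server to cluster.*

As an example, take the two-community blockmodel, where the threshold for the signal-to-noise ratio $d\lambda^2$ is $1$ [20, 24]. Give each of a hundred servers a share of the edges with ratio $0.99$. The pooled graph has ratio $99$. Nevertheless, no private conversation lets anyone label $51\%$ of the vertices correctly.

There is a simple heuristic reason. Iterative clustering algorithms start from a chance correlation of order $N^{-1/2}$ and amplify it by a constant factor per step. A trusted curator can hide the intermediate steps. Distrustful servers must publish them, and a constant privacy budget pays for only boundedly many. The theorem shows that no protocol avoids this difficulty. To prove it, we control how much a server's own data can amplify what it hears.

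**Informal Theorem 3 (Theorem 2).** *Below $\alpha^*$, the posterior is sub-Gaussian in every bounded direction, up to vanishing errors. Side information worth $\zeta N$ nats therefore creates correlation only $O(\sqrt\zeta)$, even if it is tailored to the server's data.*

**Techniques:** We bound each server's contribution to the log-likelihood of the transcript by a linear query, which depends on that server's data. Privacy makes this query an average of bounded martingales, so it changes substantially only a bounded number of times. Theorem 2 shows that between two such changes, the information in the transcript grows by at most a constant factor. Since the information starts at zero, it remains $o(N)$.

### 1.2 Related Work

**Local privacy:** The closest work is [4]. Its adaptive lower bound, for $w=1$, limits the next gain of information by the information already released. Our growth argument follows that idea. General interactive lower bounds for the local model were later given by Duchi and Rogers [12] and by Acharya et al. [2].

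**Privacy among several servers:** McGregor et al. [21] separated two-party from central privacy. They observed that a private transcript changes the conditional law of each record by a bounded factor, and we use this. Minimax rates for federated estimation appear in, for example, [9]. Beimel et al. [5] studied a small curator working with local users. They found tasks where the combination beats both parts, and showed that simple hypothesis testing is not one of them. We know of no earlier sharp threshold for clustering under multi-server privacy.

**Blockmodels:** The two-community threshold is due to Massoulié [20] and Mossel, Neeman and Sly [24]. With more communities, $\alpha^*$ can lie strictly below the Kesten–Stigum bound [1, 3]. Our theorem does not require its value. Private recovery with a trusted curator is studied in [10, 19].

**Communication constraints:** Lower bounds for distributed inference appear in [8, 13, 15]. They concern orders of magnitude, and problems other than ours.

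**Sources of our tools:** Theorem 2 combines several known ideas: pinning [23], robust reconstruction on trees [17], the representation of a spin system through its innovations [11, 25], the argument behind Haagerup's inequality [16], and online principal component analysis [7].

## 2 Preliminaries

Limits are taken as $N\to\infty$. Constants $C,c>0$ do not depend on $N$, and "w.h.p." means with probability $1-o(1)$.

### 2.1 Sparse Blockmodels

Fix $L,w\ge2$, a positive distribution $\beta$ on $[L]$, a positive distribution $\rho$ on a finite label set, and for each label $y$ a function $\psi_y:[L]^w\to(0,\infty)$. After rescaling $\rho$ and $\psi$, we assume that $\mathbb E\,\psi_y(a_1,\dots,a_w)=1$ for i.i.d. $a_i\sim\beta$.

The types $\sigma_1,\dots,\sigma_N$ are i.i.d. with law $\beta$. A record is $x=(v_1,\dots,v_w,y)$, with distinct items $v_i$. Under the baseline law $Q$, the items are uniform and the label is independent with law $\rho$. Given $\sigma$, records are i.i.d. with law

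$$P_\sigma(x)=Q(x)\,p_\sigma(x),\qquad p_\sigma(x)=\psi_y(\sigma_{v_1},\dots,\sigma_{v_w})/Z(\sigma),$$

where $Z(\sigma)$ normalizes. We keep two examples in mind.

- **Ratings [4].** A user has hidden class $c$ with probability $\mu_c$, and likes an item of type $a$ with probability $b_{ca}\in(0,1)$. The label is her vector of $w$ ratings. In the *symmetric* case there are two equally likely classes and types, and $b_{ca}=(1\pm\vartheta)/2$ according to whether $c=a$.
- **Two communities.** Here $w=2$, there is one label, and a record is an edge. The two types are equally likely, and $\psi=1\pm\lambda$ according to whether they agree, with $0<|\lambda|<1$.

Choose $\varphi:[L]\to\mathbb R^{L-1}$ so that $1,\varphi_1,\dots,\varphi_{L-1}$ is an orthonormal basis of $L^2(\beta)$. Write $z_v=\varphi(\sigma_v)$. The overlap of a labelling $\hat\sigma\in[L]^N$ is

$$\operatorname{ov}(\sigma,\hat\sigma)=\sum_{b\in[L]}\Big|\frac1N\sum_{v:\hat\sigma_v=b}z_v\Big|^2 .$$

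It tends to zero exactly when the joint empirical law of $(\sigma_v,\hat\sigma_v)$ approaches a product with first marginal $\beta$. An estimator **clusters** if $\limsup\mathbb E\operatorname{ov}>0$. Define

$$\alpha^*=\inf\{\alpha:\text{some estimator clusters from }\lfloor\alpha N\rfloor\text{ records}\}.$$

Call the model **balanced** if $\mathbb E[\psi_y(a_1,\dots,a_w)\mid a_i]=1$ for all $y,i$. In an unbalanced model, some count of the records containing $v$, with a given label and position, is asymptotically Poisson with a mean that depends on $\sigma_v$. Then $\alpha^*=0$. So whenever we assume $\alpha<\alpha^*$, the model is balanced. In that case $Z$ is a U-statistic with no linear term, and $Z=1+O_{\mathbb P}(1/N)$.

### 2.2 Private Protocols

Server $j$ holds a sequence $X_j=(X_{j,1},\dots,X_{j,n_j})$ of records. A protocol consists of $R$ messages from countable sets. Earlier messages determine the next speaker, who may use its records and its private coins. Public coins count as a first message. We write $\Pi_s$ for the first $s$ messages and $\Pi=\Pi_R$. As in any such protocol,

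$$\mathbb P(\Pi_s=\pi\mid\text{records})=\prod_jf_{j,\pi}(X_j)\tag{1}$$

for some functions $f_{j,\pi}\ge0$.

**Definition.** The protocol is **$(\epsilon,\delta)$-private** if $\mathbb P(\Pi\in E\mid X)\le e^\epsilon\,\mathbb P(\Pi\in E\mid X')+\delta$ for every set $E$ and all data sets $X,X'$ that differ in one record.

Every message is sent to or by some server other than $j$. So this condition is necessary if the users of $j$ are to be protected from the other servers jointly. At the end, a server may compute any output from $\Pi$, its records and its coins. This output need not be private.

### 2.3 Preliminaries from Probability

Given data $X$, assign each item an independent uniform time $t_v\in[0,1]$. Let $\mathcal O_t$ consist of $X$, the times, and the types of the items with $t_v<t$. We call these items *pinned*. Let $m_v^t$ be the law of $\sigma_v$ given $\mathcal O_t$.

**Lemma 1 (Pinning [23]).** *Fix $p$. Let $t\in[0,1]$ and the items $v_1,\dots,v_p$ be uniformly random. The expected total variation distance between the law of $(\sigma_{v_1},\dots,\sigma_{v_p})$ given $\mathcal O_t$ and $\bigotimes_i m^t_{v_i}$ tends to zero.*

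**Lemma 2 (Birkhoff [6]).** *For a positive matrix $A$, let*
$$\tau(A)=\tanh\Big(\frac14\log\max_{a,a',b,b'}\frac{A(a,b)A(a',b')}{A(a,b')A(a',b)}\Big).$$
*Then $\tau(AA')\le\tau(A)\tau(A')$.*

Directly from the definition, $\tau<1$, and $\tau$ is unchanged by transposition and by positive diagonal scalings. Also, any two normalized columns of $A$ are within $C\tau(A)$ in total variation.

## 3 Clustering with One Server

### 3.1 Above the Threshold

The privacy of posterior sampling is well known [22, 26].

**Theorem 1.** *Let $\epsilon_0=2\log(\max\psi/\min\psi)$ and $\alpha>\alpha^*$. One sample $\sigma'$ from the posterior given $\lfloor\alpha N\rfloor$ records is $(\epsilon_0,0)$-private and clusters.*

*Proof.* Replacing a record changes each posterior weight, and also their sum, by a factor of at most $\max\psi/\min\psi$. This gives privacy. For any estimator $\hat\sigma$, Cauchy–Schwarz gives

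$$\mathbb E\operatorname{ov}(\sigma,\hat\sigma)=\frac1{N^2}\sum_{u,v}\mathbb E\big[z_u\!\cdot\! z_v\,\mathbf 1\{\hat\sigma_u=\hat\sigma_v\}\big]\le\Big(\frac1{N^2}\sum_{u,v}\mathbb E\big[\mathbb E[z_u\!\cdot\! z_v\mid X]^2\big]\Big)^{1/2}.\tag{2}$$

The expression in parentheses equals $\mathbb E\|\frac1N\sum_v\varphi(\sigma_v)\varphi(\sigma_v')^\top\|_F^2$, which is at most $C\,\mathbb E\operatorname{ov}(\sigma,\sigma')$. So $\sigma'$ clusters whenever some estimator does. ∎

### 3.2 Below the Threshold

*Poisson data of density $\alpha$* consist of $\mathrm{Poi}(\alpha NZ(\sigma))$ i.i.d. records. The count is within $o(1)$ in total variation of a $\mathrm{Poi}(\alpha N)$ variable independent of $\sigma$. So no estimator clusters from such data when $\alpha<\alpha^*$.

For $h=(h_v)_{v\in[N]}$ with $h_v\in\mathbb R^{L-1}$, put $\langle h,z\rangle=\frac1N\sum_vh_v\cdot z_v$ and $\|h\|_8^8=\frac1N\sum_v|h_v|^8$.

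**Theorem 2.** *Let $X$ be Poisson data of density $\alpha<\alpha^*$. For every $\gamma_0>0$ there is a constant $C$ with the following property. For every $\gamma>0$ and all large $N$, there is an event $\mathcal G$, determined by $(\sigma,X)$, with $\mathbb P(\mathcal G)\ge1-\gamma_0$, such that*

$$\mathbb P\Big(\mathcal G\text{ and }|\langle h,z\rangle|>C\|h\|_8\sqrt\zeta+\gamma\ \Big|\ X\Big)\le6e^{-\zeta N}$$

*for all values of $X$, all $\zeta\ge0$, and all $h$ with $\max_v|h_v|\le1$.*

It is essential that $C$ does not depend on $\gamma$.

*Proof Outline.* Reveal the types in random order. This writes $z$ as a matrix of influences applied to a sequence of martingale differences. Below $\alpha^*$, the influences can be computed locally, and their squares are summable. On trees, this bounds the operator norm of the matrix, apart from rare entries. The actual graph may add $o(N)$ outlying singular values. We remove them in a way that preserves the martingale, and apply Azuma's inequality. The complete proof occupies Appendices A and B. ∎

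## 4 Clustering with Distrustful Servers: The Lower Bound

**Theorem 3.** *Fix $\alpha<\alpha^*$ and $\epsilon<\infty$. Suppose that $n_j\le\alpha N$ for every server, and that $\sum_jn_j=O(N)$. Consider any $(\epsilon,\delta)$-private protocol with $\delta=o(1)$ and $R\le e^{o(N)}$ messages. Then the output $\hat\sigma$ of any server satisfies $\mathbb E\operatorname{ov}(\sigma,\hat\sigma)\to0$.*

*Moreover, the law of a new user's record, given that server's records and the transcript, is within $o(1)$ of $Q$ in expected total variation.*

The second statement says that the protocol does not improve recommendations either. Together with Theorem 1, we obtain an exact threshold.

**Corollary.** *Fix $k$ and $\epsilon\ge\epsilon_0$. The threshold for private clustering by $k$ equal servers is $k\alpha^*N$ records in total. In the symmetric ratings model it is $kN/(w(w-1)\vartheta^4)$. In the two-community model with pooled average degree $d$, it is $d\lambda^2=k$.*

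The two values of $\alpha^*$ are checked after Lemma 8.

Merging servers preserves both the transcript and its privacy. So from now on we assume that their number $k$ is bounded, with each still holding at most $\alpha N$ records. For functions of a record, inner products and norms are taken under $Q$.

### 4.1 Transcripts and Linear Queries

With $\pi=\Pi_s$, define

$$\Lambda_{j,s}=\frac{\int f_{j,\pi}\,dP_\sigma^{\otimes n_j}}{\int f_{j,\pi}\,dQ^{\otimes n_j}}.$$

This is the factor that server $j$ contributes to the likelihood ratio of the transcript. Let $g_{j,i,s}$ be the density, with respect to $Q$, of the law of $X_{j,i}$ given $\Pi_s$ and $X_{j,1},\dots,X_{j,i-1}$. Here $\sigma$ is averaged out, so server $j$ can compute $g_{j,i,s}$.

The next lemma uses neither privacy nor the blockmodel. It holds for any hypothesis class with positive densities, and any prior.

**Lemma 3.** *With probability at least $1-2e^{-t}$,*
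$$\log\Lambda_{j,s}\le\sum_{i\le n_j}\langle p_\sigma-1,g_{j,i,s}\rangle+2t.$$

*Proof.* Drop the indices $j,s$. Let $Q_\pi$ be the distribution proportional to $f_\pi Q^{\otimes n}$, and let $P_\pi$ be the law of $X$ given $\pi$. By (1), the law of $X$ given $(\sigma,\pi)$ is $Q_\pi(X)\prod_ip_\sigma(X_i)/\Lambda$. Also $P_\pi(X)=\prod_iQ(X_i)g_i(X_i)$. Therefore

$$\mathbb E\Big[\frac{\Lambda}{\prod_i\langle p_\sigma,g_i\rangle}\cdot\frac{P_\pi(X)}{Q_\pi(X)}\ \Big|\ \sigma,\pi\Big]=\sum_X\prod_i\frac{Q(X_i)\,p_\sigma(X_i)\,g_i(X_i)}{\langle p_\sigma,g_i\rangle}=1,$$

as we see by summing over $X_n,X_{n-1},\dots$ in turn. In addition, $\mathbb E[Q_\pi(X)/P_\pi(X)]\le1$. Apply Markov's inequality to both variables, and use $\log\langle p_\sigma,g_i\rangle\le\langle p_\sigma-1,g_i\rangle$. ∎

### 4.2 Private Queries Change Rarely

Let $B=e^\epsilon\max\psi/\min\psi$, and define

$$M_{j,s}=\frac1{n_j}\sum_i\min(g_{j,i,s},B).$$

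Given $\eta>0$, divide time into *epochs*. The first starts at time $0$. An epoch that starts at $s'$ ends just before the first $s$ with $\max_j\|M_{j,s}-M_{j,s'}\|_1>\eta$.

**Lemma 4.** *Under $(\epsilon,\delta)$-privacy:*

*(a) $\mathbb E\max_s\|\frac1{n_j}\sum_ig_{j,i,s}-M_{j,s}\|_1\le2\sqrt\delta$.*

*(b) The expected number of epochs is bounded in terms of $k,B,\eta$ alone.*

*Proof.* (a) Given $\sigma$, let $X'$ be a new record. For every set $E$, privacy gives
$$\mathbb P\big((X_{j,<i},\Pi,X_{j,i})\in E\big)\le e^\epsilon\,\mathbb P\big((X_{j,<i},\Pi,X')\in E\big)+\delta.$$
The conditional density of $X'$ is at most $\max\psi/\min\psi$. Taking $E=\{g_{j,i,R}>B\}$ gives $\mathbb E\|(g_{j,i,R}-B)_+\|_1\le\delta$.

For fixed $j,i,x$, the sequence $g_{j,i,s}(x)$ is a martingale in $s$. So $\|(g_{j,i,s}-B)_+\|_1$ is a submartingale with values in $[0,1]$. By Doob's inequality, its maximum exceeds $\sqrt\delta$ with probability at most $\sqrt\delta$. Average over $i$.

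(b) The sequence $\min(g_{j,i,s}(x),B)$ is a supermartingale with values in $[0,B]$. Let $D_{j,i}(x)$ be the largest number of non-overlapping time intervals across which it changes by more than $\eta/2k$. The upcrossing inequality, applied on a grid of mesh $\eta/4k$, bounds $\mathbb ED_{j,i}(x)$ in terms of $k,B,\eta$. Suppose there are $m+1$ epochs. Summing the changes between their starting times gives
$$m\eta\le\frac{m\eta}2+B\sum_j\frac1{n_j}\sum_i\int D_{j,i}\,dQ.$$
Take expectations. ∎

### 4.3 What a Server Can Extract from the Transcript

Define

$$H_s=\frac1N\sum_j(\log\Lambda_{j,s})_+,\qquad H_{j,s}=\frac1N\sum_{j'\ne j}(\log\Lambda_{j',s})_+ .$$

Then $H_0=0$ and $H_{j,s}\le H_s\le C$.

**Lemma 5.** *For every $\gamma_0>0$ there is a constant $C$ such that the following holds for every $\gamma\in(0,1)$. At each time $s$, let each server $j$ compute a list of $e^{o(N)}$ vectors $h$ bounded by $1$ and functions $M$ bounded by $B$. With probability at least $1-k\gamma_0-o(1)$, every listed object satisfies*

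$$|\langle h,z\rangle|\le C\|h\|_8\sqrt{H_{j,s}}+C\gamma,\tag{3}$$

$$|\langle p_\sigma-1,M\rangle|\le C\|M\|_8\,H_{j,s}+C\gamma.\tag{4}$$

*Proof.* Couple $X_j$ with Poisson data $X_j^+$ of a density in $(\alpha,\alpha^*)$, so that w.h.p. $X_j$ is an initial segment of $X_j^+$. On this event, (1) gives
$$\mathbb P(\sigma,X_j^+,\Pi_s=\pi)=\mathbb P(\sigma,X_j^+)\;\mathbb P_0(\pi\mid X_j)\prod_{j'\ne j}\Lambda_{j',s}.$$
Here $\mathbb P_0(\cdot\mid X_j)$ is the law of the transcript when the other servers are given baseline records. It does not involve $\sigma$.

Fix $\zeta$. On the event $H_{j,s}\le\zeta$, the product above is at most $e^{\zeta N}$. Apply Theorem 2 with $\zeta+\gamma^2$ in place of $\zeta$. For each position in the list,
$$\mathbb P\big(\mathcal G,\ H_{j,s}\le\zeta,\ |\langle h,z\rangle|>C\|h\|_8\sqrt{\zeta+\gamma^2}+\gamma\big)\le6e^{-\gamma^2N},$$
with all events restricted to the coupling event. Take a union bound over $j$, $s$, the list, and the multiples $\zeta$ of $1/N$ up to $C$. There are $e^{o(N)}$ cases, so (3) follows.

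For (4), expand each $\psi_y$ in products of the basis functions. Balance removes the linear terms, and $Z\to1$ in probability. So, up to $o_{\mathbb P}(1)$ uniformly in $M$, the quantity $\langle p_\sigma-1,M\rangle$ is a fixed linear combination of averages
$$\frac1{N^w}\sum_{v_1,\dots,v_w}M(v_1,\dots,v_w,y)\prod_{i\in S}\varphi_{a_i}(\sigma_{v_i}),\qquad|S|\ge2.\tag{5}$$
Here $M=0$ on tuples with repeated items. Suppose that $1,2\in S$.

Average first over $v_3,\dots,v_w$, including their factors $\varphi_{a_i}$. This gives a matrix $M'(v_1,v_2)$ with $\|M'\|_8\le C\|M\|_8$, in the normalized norm. It depends on $\sigma$, but it is an average of bounded matrices. By Maurey's sampling argument, it is within $\gamma$ in $\|\cdot\|_8$ of an average $M''$ of $O(\gamma^{-2})$ of them.

Given $M$, there are only $N^{O(\gamma^{-2})}$ candidates for $M''$. Add all their rows, suitably scaled, to the list of vectors. By (3), the vector $h(v_1)=\frac1N\sum_{v_2}M''(v_1,v_2)\varphi_{a_2}(\sigma_{v_2})$ satisfies
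$$\|h\|_8\le C\|M\|_8\sqrt{H_{j,s}}+C\gamma.$$
In the same way, $h$ is within $\gamma$ of one of $N^{O(\gamma^{-2})}$ candidates, which we also add to the list. A second use of (3) bounds (5) by $C\|M\|_8H_{j,s}+C\gamma$. ∎

### 4.4 Proof of Theorem 3

Fix $\gamma_0$. In this proof, $C$ may depend on $\gamma_0$, but not on $\eta$ or $\gamma$. At time $s$, let server $j$ list $M_{j,s}$ and all differences $M_{j,s}-M_{j,s'}$ with $s'\le s$. We work on the event of Lemma 5.

Apply Lemma 3 with $t=\gamma N$, a union bound, and Lemma 4(a). W.h.p., for all $j$ and $s$,

$$\frac1N\log\Lambda_{j,s}\le\alpha\,|\langle p_\sigma-1,M_{j,s}\rangle|+3\gamma.\tag{6}$$

*Within an epoch.* Let $s$ belong to the epoch that starts at $s'$. Then $\|M_{j,s}-M_{j,s'}\|_8\le C\eta^{1/8}$. Apply (4) to $M_{j,s'}$ at time $s'$, and to the difference at time $s$. Summing (6) over $j$ gives
$$H_s\le CH_{s'}+C\eta^{1/8}H_s+C\gamma.$$
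Choose $\eta$ so that the middle coefficient is at most $1/2$. Then $H_s\le C(H_{s'}+\gamma)$.

*Across one message.* Suppose server $j$ sends message $s+1$. The factors $\Lambda_{j'}$ with $j'\ne j$ do not change, so $H_{j,s+1}\le H_s$. By (4) and (6), $H_{s+1}\le C(H_s+\gamma)$.

*Conclusion.* By Lemma 4(b), there is an $m$, independent of $\gamma$, such that there are at most $m$ epochs with probability at least $1-\gamma_0$. Hence $H_R\le C^m\gamma$ with probability at least $1-(k+1)\gamma_0-o(1)$. Let $\gamma\to0$ and then $\gamma_0\to0$. This shows that $H_R\to0$ in probability.

Finally, apply (3) at time $R$ to the vectors that equal a coordinate vector on $\{v:\hat\sigma_v=b\}$ and vanish elsewhere. This gives $\operatorname{ov}\to0$ in probability. Applying (4) to the sign of $\mathbb E[p_\sigma-1\mid\Pi,X_j]$ gives the statement on prediction. ∎

## 5 Conclusion

In a sparse blockmodel, a trusted curator's ability to cluster depends on the sum of the servers' shares. Without trust, it depends on their maximum. The lower bound is information-theoretic. Under cryptographic assumptions, servers can instead emulate any efficient curator by secure computation.

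The theorem requires a constant $\epsilon$, a linear number of records, and $e^{o(N)}$ messages. With $\epsilon$ a large multiple of $\log N$, the servers can simply publish their records. We have not located the growth rate of $\epsilon$, or of the total density, at which cooperation begins to help. For $\epsilon<\epsilon_0$ the lower bound still holds, but we do not know the exact threshold, even for one server.

## Appendix A: Locality of the Posterior below the Threshold

Throughout the appendices, $X$ denotes Poisson data of density $\alpha<\alpha^*$. Two items are adjacent if they share a record. We write $S_\ell(v)$ and $B_\ell(v)$ for spheres and balls. Comparison with a branching process gives $\mathbb E|B_\ell(v)|^p\le C_p^{\,\ell}$.

The neighbourhood of an item converges in law to the usual Poisson tree. Its root $o$ has type drawn from $\beta$. Each item has $\mathrm{Poi}(w\alpha)$ child records, and occupies a uniform position in each. The label and the other types of such a record have law $\rho(y)\,\psi_y\prod\beta$, which has total mass one by balance.

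### A.1 A Small Fraction of Pins Reveals Little

A *stub* $r$ is a record with one item erased and the erased position marked. Let $Q'$ be the baseline law on stubs, with a uniform marked position. Let $\psi_r(a)$ be the value of $\psi$ when the erased item has type $a$. Put $\hat m_r(a)=\mathbb E[\psi_r(a)\mid\mathcal O_t]$.

**Lemma 6.** *Fix $t_0>0$. Uniformly in $t\le t_0$, w.h.p. $\int|\hat m_r-1|^2\,dQ'(r)\le C\sqrt{t_0}$, where $C$ does not depend on $t_0$.*

*Proof.* Add $\lfloor cN\rfloor$ new items, keeping the same intensity per record. For small $c$, the enlarged model still has density below $\alpha^*$. Consider a new item that lies in exactly two records whose other items are all old. Erasing it, and ordering the two records at random, gives a pair of stubs $(r,r')$.

Given the old types $\sigma$, these pairs are i.i.d. and independent of $X$. Their density with respect to $Q'\otimes Q'$ is bounded, and equals
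$$f_\sigma(r,r')=\sum_a\beta_a\psi_r(a)\psi_{r'}(a)+o_{\mathbb P}(1).$$
W.h.p. there are at least $c'N$ of them. So if $F$ is a sequence of $\lfloor c'N\rfloor$ such pairs, no estimator clusters from $(X,F)$.

Let $\sigma'$ be a posterior sample given $X$ and $F_1,\dots,F_{i-1}$. It is an estimator, so the joint empirical law of $\sigma$ and $\sigma'$ tends to $\beta\otimes\beta$, uniformly in $i$. By balance, $\mathbb E\int f_\sigma f_{\sigma'}-1\to0$. This quantity is the expected $\chi^2$-divergence of the conditional law of $F_i$ from the baseline. Writing $Q_F$ for the baseline law of $F$, the chain rule gives
$$\mathbb E\,\mathrm{KL}(P_{F\mid X}\,\|\,Q_F)=o(N).$$

Condition on the times, and let $G$ be the pinned types. Since $P(F\mid X,G)\le P(F\mid X)/P(G\mid X)$,
$$\mathrm{KL}(P_{F\mid\mathcal O_t}\|Q_F)\le\mathbb E\Big[\log\frac{P(F\mid X)}{Q_F(F)}\ \Big|\ \mathcal O_t\Big]+\log\frac1{P(G\mid X)}\le t_0N\log L+o_{\mathbb P}(N).$$
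Divergence from a product measure is superadditive. Hence the kernel $\Gamma(r,r')=\mathbb E[\sum_a\beta_a\psi_r(a)\psi_{r'}(a)\mid\mathcal O_t]$ satisfies $\|\Gamma-1\|_2^2\le Ct_0$ w.h.p.

For any function $f$ of mean zero and norm one under $Q'$, Jensen's inequality gives
$$\sum_a\beta_a\Big(\int f(r)\,\hat m_r(a)\,dQ'\Big)^2\le\iint f(r)\,\Gamma(r,r')\,f(r')\le\|\Gamma-1\|_2 .$$
So $r\mapsto\hat m_r(a)$ has variance at most $C\sqrt{t_0}$. Its mean is $1+o_{\mathbb P}(1)$ by balance. ∎

The *strength* of a channel with input in $[L]$ is the largest squared Hellinger distance between two of its rows. Pinning with probability $t$ has strength $O(t)$.

**Lemma 7.** *Fix $\ell$, and let $t$ be uniform on $[0,t_0]$. On a suitable coupling, $m_v^t$ is within $o_{\mathbb P}(1)$ of the root posterior in the following experiment. We observe the Poisson tree to depth $\ell$, with its labels and pins. We also observe each type at depth $\ell$ through a channel $W$. The channel is random, known, independent of the tree given $t$, and of strength at most $C\sqrt{t_0}$.*

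*Proof.* Except with arbitrarily small probability, $B_\ell(v)$ is a tree with at most $n_0$ items. Condition on this tree, with its types and times. Add further items to obtain a set $S$ of exactly $n_0$ items. The records that avoid $S$ form a Poisson model on $N-n_0$ items. This *outer* model is the same for every such tree.

The conditioning affects the outer model only through the probability that the items of depth less than $\ell$ have no further records. By balance, this probability is a constant times $1+o_{\mathbb P}(1)$. W.h.p., no record outside the tree contains two items of $S$.

It remains to describe the records joining the outer model to an item that was added or has depth $\ell$. If that item has type $a$, these form a Poisson process of stubs with intensity $(w\alpha+o(1))\psi_r(a)Q'(r)$. The total intensity is $w\alpha+o_{\mathbb P}(1)$.

Given the outer observations, the density of specified stubs $r_1,\dots,r_p$ is therefore, up to $o_{\mathbb P}(1)$, a constant times the conditional mean of $\prod_i\psi_{r_i}(a_i)$. By Lemma 1, we may replace this mean by $\prod_i\hat m_{r_i}(a_i)$, computed in the outer model.

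So, up to $o(1)$ in total variation, these items are observed independently through the channel $W$ that sends $a$ to a Poisson process of intensity $w\alpha\,\hat m_r(a)Q'(r)$. Lemma 6 bounds its strength. The added items are then independent of the tree. Finally, joint laws that are close in total variation have posteriors that are close in probability. ∎

Take $\ell=0$, and note that $\mathbb E|m_v^t-\beta|^2$ increases with $t$. We obtain
$$\limsup_N\mathbb E|m_v^t-\beta|^2\to0\quad\text{as }t\to0.\tag{7}$$

Define matrices $T_{y,i,i'}$ by $\mathbb E[\psi_y\mid a_i,a_{i'}]=1+\varphi(a_i)^\top T_{y,i,i'}\,\varphi(a_{i'})$. On symmetric matrices, let
$$\mathcal A(\Sigma)=\alpha\sum_{i\ne i'}\sum_y\rho(y)\,T_{y,i,i'}\,\Sigma\,T_{y,i,i'}^\top .$$
This map is self-adjoint and preserves positive semidefiniteness. So its norm $\kappa$ is an eigenvalue, with a nonzero positive semidefinite eigenvector $\Sigma$.

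**Lemma 8.** *We have $\kappa<1$.*

*Proof.* We use the estimator of Kesten and Stigum [18]. Suppose $\kappa>1$. On the tree, put
$$Y_0(v)=t^{-1}\mathbf 1\{t_v<t\}\,\Sigma z_v,\qquad Y_{\ell+1}(u)=\kappa^{-1}\sum_{v\text{ child of }u}T_{uv}Y_\ell(v),$$
where $T_{uv}$ is the matrix for the connecting label and positions.

By induction, $\mathbb E[Y_\ell(o)\mid\sigma_o]=\Sigma z_o$. The subtrees of distinct children are independent given their root types. So $V_\ell=\mathbb E[Y_\ell Y_\ell^\top]$ satisfies $V_{\ell+1}=\kappa^{-2}\mathcal A(V_\ell)+O(1)$, with an error bounded independently of $t$. Thus $\limsup_\ell\|V_\ell\|_F\le C$.

On the other hand, $\mathbb E[Y_\ell(o)\cdot z_o]=\operatorname{tr}\Sigma>0$. So a local function of $\mathcal O_t$ has correlation with $z_v$ bounded below independently of $t$. This contradicts (7).

Hence $\kappa\le1$ at every density below $\alpha^*$. Since $\kappa$ is proportional to $\alpha$, the inequality is strict. ∎

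*The two examples.* We have $\kappa=\alpha w(w-1)\vartheta^4$ for symmetric ratings, and $\kappa=2\alpha\lambda^2=d\lambda^2$ for two communities. Lemma 8 shows that $\alpha^*$ is at most the density at which $\kappa=1$.

The converse is the argument of [24]. If $\kappa<1$, the types on a distant sphere carry vanishing information about the root [14]. Given those types, the ball is asymptotically independent of its exterior. So the right side of (2) tends to zero.

### A.2 Influences on the Tree

Consider a path from $u$ to $v$ in a tree, and delete its records. Each item of those records then lies in its own component. Its *side message* is its posterior given the labels and observations in that component.

Multiply the factors $\psi$ along the path by the side messages of all these items other than $u,v$, and sum over their types. This gives a positive matrix $A(\sigma_u,\sigma_v)$. Put $\tau(u,v)=\tau(A)$ and $\tau(u,u)=1$. By Lemma 2, $\tau$ is symmetric and submultiplicative along paths. Changing $\sigma_v$ changes the conditional law of $\sigma_u$ by at most $C\tau(u,v)$.

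**Lemma 9.** *There are $\theta\in(0,2)$ and $\gamma_1>0$ with the following property. Let each side message range over a set determined by its component and its depth. Suppose that, given the type of the component's root, this set lies within $\gamma_1$ of $\beta$ with probability at least $1-\gamma_1$. Let $\tau^*$ be the supremum of $\tau$ over these sets. Then, for every $\ell$ and $p$,*
$$\mathbb E\Big[\sum_{v\in S_\ell(o)}\tau^*(o,v)^\theta\ \Big|\ \sigma_o\Big]\le Ce^{-c\ell},\qquad\mathbb E\Big(\sum_v\tau^*(o,v)^\theta\Big)^p\le C_p.$$

*Proof.* If all side messages equal $\beta$, then $A(a,b)=1+\varphi(a)^\top T_1\cdots T_\ell\,\varphi(b)$. This is at least $\min\psi$, so $\tau\le C\|T_1\cdots T_\ell\|_F$. By balance, the labels along a path are i.i.d. given $\sigma_o$. So the expected sum of $\tau^2$ over $S_\ell(o)$ is at most $C\operatorname{tr}\mathcal A^\ell(I)\le C\kappa^\ell$. Choose $\ell_0$ that makes this at most $1/2$.

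By the Mecke formula for Poisson processes, the side components of a path are independent copies of the tree, given their root types. Also, $\tau$ is continuous in the side messages. So for $\theta$ near $2$ and small $\gamma_1$, the expected sum of $(\tau^*)^\theta$ over $S_{\ell_0}(o)$ is at most $3/4$, for every root type. Cutting longer paths into blocks of length $\ell_0$ gives the first bound.

For the second, expand the power as a sum over $p$ paths. Cut their union at the endpoints and at the branching items, and delete the branching records. This leaves $O(p)$ segments, arranged in one of boundedly many patterns. The product of the $p$ weights is at most the product of the segment weights. The side components of a segment contain no other part of the union. So the Mecke formula and the first bound apply to the segments one at a time, and the sums over their lengths converge. ∎

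Call an observation scheme *$\eta$-weak* if the types are observed independently, through channels of strength at most $\eta$ that depend only on the depth and are trivial beyond some depth.

**Lemma 10.** *For small $\eta$, every $\eta$-weak scheme gives a root posterior $m_o$ with $\mathbb E|m_o-\beta|^2\le C_1\eta$. Withholding all observations at depth $\ell$ or more changes $m_o$ by at most $Ce^{-c\ell}$ in mean square.*

*Proof.* We use induction on the depth of the scheme. Reveal the observations at independent uniform times. At each time, those already revealed again form an $\eta$-weak scheme.

Revealing the observation at $v$ changes the posterior of $v$ by at most $C\eta$ in conditional mean square. It therefore changes $m_o$ by at most $C\eta\,\tau(o,v)^2$ in conditional mean square.

The side messages come from schemes of smaller depth. By induction and Markov's inequality, they satisfy the hypothesis of Lemma 9 when $C_1\eta$ is small. Summing the martingale increments gives both claims. The constant obtained depends only on the constants of Lemma 9, and we take it as $C_1$. ∎

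From now on, fix $t_0\le1/2$ small enough for Lemmas 7 and 10 to apply together, and for the use of Lemma 9 in Step 1 below. Let $m_v^{t,\ell}$ be the tree posterior computed from the records and pins at distance less than $\ell$ from $v$. If the ball is not a tree, set it to $\beta$. Lemmas 7 and 10 give

$$\lim_{\ell\to\infty}\limsup_N\int_0^{t_0}\mathbb E\,|m_v^t-m_v^{t,\ell}|^2\,dt=0.\tag{8}$$

## Appendix B: Proof of Theorem 2

Let $J=\{v:t_v<t_0\}$. Condition on $X$ and the times, and reveal the types in $J$ in order. For $v\in J$, let $\xi_v\in\mathbb R^L$ be the indicator vector of $\sigma_v$ minus $m_v^{t_v}$. These are bounded martingale differences. A matrix is *predictable* if its columns indexed by $v$ are determined before $\sigma_v$ is revealed.

**Step 1: A martingale representation.** Fix two integers $\ell_1,\ell_2$. Compute each side message from the pins within distance $\ell_2$ in its component. Let $\tau_t$ be the resulting coefficient when only pins earlier than $t$ are used, and put $\tau_t^*=\sup_{t'\le t}\tau_{t'}$.

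On the Poisson tree, side messages are martingales in $t$. By Lemma 10 and Doob's inequality, Lemma 9 applies to $\tau^*_{t_0}$, with constants independent of $\ell_2$.

For $v\in J$ and $u\in B_{\ell_1}(v)$, let $K_{uv}$ be the matrix whose $b$-th column is
$$\mathbb E[z_u\mid\sigma_v=b]-\mathbb E[z_u\mid\sigma_v=1].$$
These conditional means are computed on the path from $u$ to $v$, with the side messages at time $t_v$, including that of $u$. Set $K_{uv}=0$ for all other pairs, and whenever $B_{2\ell_1+\ell_2+2}(v)$ is not a tree. Then $K$ is predictable, and $\|K_{uv}\|\le C\tau_{t_v}(u,v)$.

We claim that

$$\lim_{\ell_1\to\infty}\limsup_{\ell_2\to\infty}\limsup_N\ \frac1N\,\mathbb E\sum_{u\in J}|z_u-(K\xi)_u|=0.\tag{9}$$

Consider the Poisson tree cut at a finite depth, with its exact side messages and innovations. There $K_{ov}\xi_v$ is the Doob increment of $z_o$ when $\sigma_v$ is revealed. If $o\in J$, these increments sum to $z_o$. By orthogonality and Lemma 9, those at distance greater than $\ell_1$ contribute at most $Ce^{-c\ell_1}$ in mean square.

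As the depth grows, each remaining term converges, by martingale convergence of the messages. Its version computed to depth $\ell_2$ has the same limit as $\ell_2\to\infty$. By local convergence, (9) therefore holds with $m_v^{t_v,\ell_2}$ in place of $m_v^{t_v}$. Restoring the true innovations costs at most
$$\frac CN\,\mathbb E\sum_{v\in J}|B_{\ell_1}(v)|\;|m_v^{t_v}-m_v^{t_v,\ell_2}|,$$
which vanishes in the limit by (8). This proves (9).

**Step 2: Exceptional entries.** Fix $\ell\le\ell_1$, and consider the entries at distance exactly $\ell$. Let $c_1>0$ be small, and let $c_2=(2-\theta)c_1/4$. Put
$$b_t(q)=\sum_{u\in B_\ell(q)}\tau_t^*(q,u)^\theta.$$
Call a nonzero entry $(u,v)$ *exceptional* if $\tau_{t_v}(u,v)>e^{-c_1\ell}$, or if $b_{t_v}(q)>e^{c_2\ell}$ for some $q\in B_\ell(v)$. This splits the entries at distance $\ell$ into two predictable matrices: the exceptional part $E_\ell$ and the regular part $G_\ell$.

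Let $d_\ell(v)$ count the items joined to $v$ by an exceptional entry in either direction. Then
$$d_\ell(v)\le e^{2c_1\ell}\sum_{u\in S_\ell(v)}\tau_{t_0}^*(v,u)^\theta+|B_\ell(v)|\;\mathbf 1\Big\{\max_{q\in B_{2\ell}(v)}b_{t_0}(q)>e^{c_2\ell}\Big\}.$$
Let $N\to\infty$. Neighbourhoods containing cycles contribute $o(1)$ to each moment. Interpolating between the first and fifth moments in Lemma 9, the sum above has third moment at most $Ce^{-c\ell/2}$.

By double counting, the event in the second term has probability at most
$$\mathbb E\big[|B_{2\ell}(o)|\,\mathbf 1\{b_{t_0}(o)>e^{c_2\ell}\}\big]\le C_p\,C^\ell e^{-pc_2\ell}$$
for every $p$. So for small $c_1$, we have $\limsup_N\mathbb E\,d_\ell(v)^3\le Ce^{-c'\ell}$.

The entries of $E_\ell$ are bounded. Three applications of Cauchy–Schwarz give, for every $h$,

$$|E_\ell^\top h|^2\le C\Big(\sum_vd_\ell(v)^3\Big)^{1/2}\Big(\sum_ud_\ell(u)|h_u|^4\Big)^{1/2}\le CN\Big(\frac1N\sum_vd_\ell(v)^3\Big)^{3/4}\|h\|_8^2.\tag{10}$$

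**Step 3: Regular entries on trees.** We show that the restriction of $G_\ell$ to any ball that is a tree has operator norm at most
$$\varrho_\ell=C(\ell+1)e^{-c_2\ell}.$$

Root the ball at its centre. For a pair $(u,v)$, let $q$ be the item on their path nearest the root, with ties resolved toward $v$. Let $i$ be the distance from $q$ to $v$. The pair $(v,i)$ determines $q$, while $(u,i)$ leaves at most $w$ choices for $q$.

Let $t(q)$ be the latest time of a nonzero column of $G_\ell$ within distance $\ell$ of $q$. Put $\omega_q(u)=\tau^*_{t(q)}(q,u)^{\theta/2}$. Regularity and submultiplicativity give
$$\sum_{u\in B_\ell(q)}\omega_q(u)^2\le e^{c_2\ell},\qquad\|(G_\ell)_{uv}\|\le Ce^{-2c_2\ell}\,\omega_q(u)\,\omega_q(v).$$
Let $U(q,i)$ be the set of items $u$ that occur with $(q,i)$. Apply Cauchy–Schwarz, first over $i$ and then over $u$:
$$|G_\ell^\top h|^2\le Ce^{-4c_2\ell}(\ell+1)\sum_{i,q}e^{2c_2\ell}\sum_{u\in U(q,i)}|h_u|^2\le Cw(\ell+1)^2e^{-2c_2\ell}|h|^2.$$
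This proves the claim.

For fixed $p$, each diagonal entry of $(G_\ell G_\ell^\top)^p$ is determined by a ball of bounded radius. That ball is a tree w.h.p., and its size has bounded moments. Hence
$$\mathbb E\operatorname{tr}(G_\ell G_\ell^\top)^p\le LN\varrho_\ell^{2p}+o(N).$$
Use $(x-2\varrho^2)_+\le2\varrho^2(x/2\varrho^2)^p$, and let $p\to\infty$ after $N$. We obtain

$$\mathbb E\operatorname{tr}\big(G_\ell G_\ell^\top-2\varrho_\ell^2\big)_+=o(N).\tag{11}$$

**Step 4: Removing the outliers predictably.** The following construction is in the spirit of [7].

**Lemma 11.** *Let $G$ have columns $g_1,\dots,g_m$ of length at most $\varrho$, and let $\Delta=\operatorname{tr}(GG^\top-2\varrho^2)_+$. There is a matrix $\tilde G$, whose $i$-th column depends only on $g_1,\dots,g_i$, with $\|\tilde G\|\le2\varrho$ and $\|G-\tilde G\|_F^2\le3\Delta$.*

*Proof.* Let $V_i$ be the span of the eigenvectors of $\sum_{i'\le i}\tilde g_{i'}\tilde g_{i'}^\top$ with eigenvalue at least $3\varrho^2$. Let $\tilde g_i$ be the projection of $g_i$ onto $V_{i-1}^\perp$. The update acts only on $V_{i-1}^\perp$. So $V_{i-1}\subseteq V_i$, and no eigenvalue ever exceeds $4\varrho^2$.

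Let $P$ be the projection onto $V_m$. Since $|P\tilde g_i|\le|Pg_i|$,
$$3\varrho^2\dim V_m\le\operatorname{tr}(P\tilde G\tilde G^\top)\le\operatorname{tr}(PGG^\top)\le2\varrho^2\dim V_m+\Delta.$$
Thus $\varrho^2\dim V_m\le\Delta$, and $\|G-\tilde G\|_F^2\le\operatorname{tr}(PGG^\top)\le3\Delta$. ∎

Every nonzero column of $G_\ell$ lies in a tree, so it has length at most $\varrho_\ell$. Apply Lemma 11 to each $G_\ell$, with the columns in order of time, and put
$$\tilde K=\sum_{\ell\le\ell_1}(\tilde G_\ell+E_\ell).$$
This matrix is predictable. By (11) and orthogonality of martingale differences, $\mathbb E|(K-\tilde K)\xi|^2=o(N)$.

**Step 5: Concentration.** The numbers $\varrho_\ell$ are summable. So are the expected square roots of the coefficients in (10), uniformly in $\ell_1,\ell_2$ for large $N$. By Markov's inequality, there is a constant $C_2$, depending only on the model, $\alpha$ and $\gamma_0$, such that with probability at least $1-\gamma_0/4$,

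$$|\tilde K^\top h|\le C_2\sqrt N\,\|h\|_8\quad\text{for all }h.\tag{12}$$

Given $\gamma$, use (9) to choose $\ell_1,\ell_2$ such that, for large $N$ and with probability at least $1-\gamma_0/4$,

$$\sum_{u\in J}|z_u-(\tilde K\xi)_u|\le\gamma t_0N/2.\tag{13}$$

Let $\mathcal G$ be the set of $(\sigma,X)$ for which (12) and (13) both hold with probability at least $1/2$ over the times. Then $\mathbb P(\mathcal G)\ge1-\gamma_0$.

Fix $X$, $h$ and $\zeta$, and let $h_J$ be the restriction of $h$ to $J$. The sum $\sum_v(\tilde K^\top h_J)_v\cdot\xi_v$ is a martingale with predictable coefficients, and $|\xi_v|\le\sqrt2$. Stop it before the squared coefficients sum to more than $C_2^2N\|h\|_8^2$. Azuma's inequality gives

$$\mathbb P\Big((12)\text{ holds and }|h_J\cdot\tilde K\xi|>2C_2N\|h\|_8\sqrt\zeta\ \Big|\ X\Big)\le2e^{-\zeta N}.\tag{14}$$

For every fixed $\sigma$, Chebyshev's inequality shows that $\frac1{t_0N}\sum_{v\in J}h_v\cdot z_v$ is within $\gamma/2$ of $\langle h,z\rangle$, with probability $1-o(1)$ over the times. This is uniform in $h$ and $\sigma$.

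Now suppose that $(\sigma,X)\in\mathcal G$ and $|\langle h,z\rangle|>(2C_2/t_0)\|h\|_8\sqrt\zeta+\gamma$. By (13), the event in (14) then occurs with probability at least $1/3$ over the times. So such $\sigma$ have conditional probability at most $6e^{-\zeta N}$ given $X$. This proves Theorem 2, with $C=2C_2/t_0$. ∎
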